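# An Overlap Threshold for Deterministic Streaming Min-Max Hypergraph Partitioning

Claude

*Autonomous unpublished manuscript*

## Abstract

In min-max hypergraph partitioning, each item is a set of topics, and the items must be divided among $k$ components so that no component needs too many distinct topics. In the streaming model, an item is placed for good when it arrives. Existing analyses assume a random input. We ask what structure suffices when both the items and their order are adversarial.

Let $m$ be the number of topics, and let $\mathrm{OPT}_\rho$ be the best load of a partition that puts each topic on at most $\rho$ components. For every $\varepsilon>0$, we give a deterministic algorithm that, given $\rho$, has load at most $c\rho^{c}m^{\varepsilon}\,\mathrm{OPT}_\rho$, where $c=c(\varepsilon)$. It takes exponential time, but a randomized polynomial-time version meets the same bound in expectation. Conversely, if $\rho\ge m^{\delta}$ for a fixed $\delta>0$, then for some $k$ every deterministic algorithm loses a polynomial factor. Thus, in the worst case over $k$, the deterministic competitive ratio against $\mathrm{OPT}_\rho$ is $m^{o(1)}$ if and only if $\rho=m^{o(1)}$.

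For items with at most two topics, the ratio improves to a polynomial in $\rho$ and $\log m$, with no bound on running time. We do not restrict memory to be linear in $k$.

## 1 Introduction

Many systems divide data among servers while the data is still arriving. A query needs certain streams, a user follows certain feeds, and an edge of a graph needs its two endpoints. A server must hold everything that its items need, so items with common needs should be kept together.

Alistarh, Iglesias and Vojnovic [1] formalized this task as streaming min-max hypergraph partitioning. They analyzed a greedy rule on items drawn independently from a planted co-clustering, and asked about broader input models. Their model supplies two things at once: a good partition exists, and randomness reveals it. It is natural to ask whether the first is enough. We know of no earlier guarantee for adversarial streams of general items beyond the factor $\min\{k,\lceil n/k\rceil\}$ for $n$ items, which follows from using a single component or assigning round-robin.

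**Problem Definition.** Items are subsets of a set of $m$ topics. They arrive in an arbitrary order, and each must be assigned to one of $k$ components before the next is seen. The *load* of a partition is the largest number of distinct topics needed by one component. Its *overlap* is the largest number of components that need the same topic. We compare an algorithm with $\mathrm{OPT}_\rho$, the least load of a partition with overlap at most $\rho$. For $\rho=k$ this is the unrestricted optimum.

**Contribution.** We show that overlap decides whether a deterministic algorithm can avoid a polynomial loss.

- *Small overlap suffices.* Load $c\rho^{c}m^{\varepsilon}\,\mathrm{OPT}_\rho$ is achievable for every $\varepsilon>0$, whatever the number, sizes and order of the items (Theorem 1). The algorithm is deterministic, or randomized and polynomial-time. The greedy rule of [1] can lose a factor $\Omega(\sqrt m)$ already for $\rho=1$.
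- *Small overlap is necessary.* With overlap $m^{\delta}$, every deterministic algorithm loses a factor $m^{\Omega(1)}$ for some $k$ (Theorem 2). Against the unrestricted optimum, it loses $k^{1-\varepsilon}$ on inputs of size polynomial in $k$. So using a single component is nearly optimal among deterministic algorithms.
- *Small items allow sharper bounds.* For $n$ items of at most $d$ topics, a randomized polynomial-time algorithm has ratio $\exp(O(\sqrt{\log m\cdot\log(2\rho d\log m)}))\log n$ (Theorem 3). For $d=2$, which is edge partitioning of a graph, a deterministic algorithm with unbounded running time has ratio $O(\rho^9\log^6 m)$ (Theorem 4).

The main algorithm makes no attempt to identify the hidden clusters, which the stream need not determine. Topics exchange lists of labels until all topics of the current item have many labels in common. A potential function defined by the hidden clusters shows that few exchanges are needed. The common labels then determine where the item goes.

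## 2 Problem Definition and Basic Results

**Input.** The topic set $M$ has $m\ge2$ elements. The input is a sequence of nonempty items $S\subseteq M$, and every topic occurs in some item. An algorithm is given $M$, $k$ and $\rho$. It is also given upper bounds $d$ on the item size and $n\ge 2$ on the number of items when these appear in its guarantee. For randomized algorithms, the sequence is fixed before any coins are tossed. We write $\log$ for the base-2 logarithm.

**The Problem.** We want the final load to be a small multiple of $\mathrm{OPT}_\rho$. Note that
$$m/k\le \mathrm{OPT}_k\le\dots\le\mathrm{OPT}_1\le m.$$
Unlike [1], we do not require memory linear in $k$. Our polynomial-time algorithms use time per item, and memory, polynomial in $m$ and $k$.

**Definition 1** (Hidden Cover). *A $(B,\rho)$-cover of an input is a family of sets of topics, called clusters, such that each cluster has at most $B$ topics, each topic lies in at most $\rho$ clusters, and each item is contained in some cluster.*

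In the model of [1], each home cluster together with its noise set is a cluster in this sense. If no topic lies in more than $\rho-1$ noise sets, our results therefore apply however the items and their order are chosen. The factors we obtain are larger than the constant given in [1] for random inputs.

**Basic Results.** Covers and partitions are nearly interchangeable.

**Proposition 1.** *Every input has an $(\mathrm{OPT}_\rho,\rho)$-cover. If an input has a $(B,\rho)$-cover, then $\mathrm{OPT}_\rho\le B+\rho m/k$.*

*Proof.* For the first claim, take the topic sets of the components. For the second, the cluster sizes sum to at most $\rho m$. Place the clusters one by one on the component of least total size, and send each item to a cluster containing it. ∎

The greedy rule of [1] considers the components whose load is within a given slack of the minimum. It picks the one sharing the most topics with the item, and breaks ties by least load.

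**Proposition 2.** *For every slack, there is an input with $m=4k^2$ and items of at most three topics on which greedy has load more than $(k/2)\,\mathrm{OPT}_1$.*

*Proof.* Take $k$ disjoint clusters, each made of $k$ disjoint pairs and $2k$ further topics. Then $\mathrm{OPT}_1\le4k$. First present the pairs, cluster by cluster. Each goes to a least loaded component, so every component gets one pair from every cluster.

Next, for each further topic $v$, present the $k$ triples formed by $v$ and a pair of its cluster. The component holding the pair is least loaded at that moment and shares two topics with the triple. Every other component shares at most one. So $v$ reaches all components, and the final load exceeds $2k^2$. ∎

## 3 Streaming Algorithm and the Overlap Threshold

The algorithm has a label exchange, given as Algorithm 1, and a rounding procedure. A *label* is the name of a topic. Each topic $v$ keeps a list $L_i(v)$ of labels for each level $i=0,\dots,t$. A label is *common* to an item $S$ at level $i$ if it lies in $L_i(v)$ for every $v\in S$.

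Given a guess $B$ for the optimal load and the number of levels $t$, put
$$\Delta=\lfloor m^{1/t}\rfloor+1,\qquad \gamma=100\rho t,\qquad N_i=\lceil\Delta^{i-1}/2\rceil,\qquad R=22\rho t\Delta m\lceil\log m\rceil.$$
Also put $G_0=1$ and $G_i=\gamma s_iG_{i-1}$, with $s_i$ specified below, and write $G=G_t$.

> **Algorithm 1: Label exchange.**
>
> Initially $L_0(v)=\{v\}$ and all other lists are empty. When an item $S$ arrives, repeat the following *round* until, at some level $i\ge1$, at least $N_i$ labels are common to $S$.
>
> 1. If $R$ rounds have been used in total, *fail*.
> 2. For $i=1,\dots,t$, choose a set $U_i\subseteq S$ of at most $s_i$ *sources*. For each label $z\in\bigcup_{u\in U_i}L_{i-1}(u)$ that is not common to $S$ at level $i$, schedule a *delivery* of $z$ to the first $v\in S$ with $z\notin L_i(v)$.
> 3. Carry out all scheduled deliveries, each adding $z$ to $L_i(v)$.
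> 4. For $i\ge1$, empty every list $L_i(v)$ with more than $G_i\Delta^i$ labels.
> 5. If a label has been delivered at level $i$ more than $G_iB$ times since its last withdrawal from that level (or since the start), *withdraw* it from all level-$i$ lists.
>
> Then pass $S$, the level $i$ and the common labels to the rounding procedure.

There are two rules for choosing sources.

- The *exhaustive rule* takes $s_i=d$ and $U_i=S$. Then $G=(\gamma d)^t$.
- The *sampling rule* takes $s_i=G_{i-1}$. The set $U_1$ is any one topic of $S$. The set $U_{i+1}$ consists of the recipients of $s_{i+1}$ independent uniform samples from the deliveries just scheduled at level $i$, and is empty if there are none. Then $G=\gamma^{2^t-1}$, whatever the item sizes.

### 3.1 The Threshold Theorem

**Theorem 1** (Small Overlap). *For every $\varepsilon>0$ there is a constant $c$ such that the following hold for all $m$, $k$ and $\rho$.*

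1. *A deterministic algorithm, not running in polynomial time, has load at most $c\rho^cm^\varepsilon\,\mathrm{OPT}_\rho$ on every input.*
2. *A randomized polynomial-time algorithm meets the same bound in expectation.*
3. *A deterministic polynomial-time algorithm has load at most $c(\rho d)^cm^\varepsilon\,\mathrm{OPT}_\rho$ on every input whose items have at most $d$ topics.*

**Theorem 2** (Large Overlap). *There is a constant $c_0$ with the following property. Let $k\ge3$, let $\nu\ge100\ln k$ be an integer, and put*
$$m=2^\nu,\qquad \xi=(\ln k/\nu)^{1/4},\qquad \rho=\lceil c_0\nu^2k^{16\xi}\rceil.$$
*For every deterministic algorithm there is an input of at most $2km$ items, each with at most $k$ topics, on which its load exceeds $m/2$, while $\mathrm{OPT}_\rho\le\rho m/k$.*

**Corollary 1** (The Threshold). *Let $\rho=\rho(m)$. The best deterministic competitive ratio against $\mathrm{OPT}_\rho$, in the worst case over $k$, is $m^{o(1)}$ if and only if $\rho=m^{o(1)}$.*

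**Remarks.** Theorem 1 improves on the trivial factor $k$ when $k\ge m^{\Omega(1)}$ and $\rho=m^{o(1)}$. It gives nothing new for constant $k$.

Two settings of Theorem 2 are worth recording. Taking $\nu$ to be a large constant times $\ln k$ gives the ratio $k^{1-\varepsilon}$ for large $k$, on inputs of size polynomial in $k$. Taking $\nu=\lceil\ln^5k\rceil$ gives the ratio $\exp(\Omega(\log^{1/5}m))$ with $\rho=O(\log^2m)$. Hence $m^\varepsilon$ in Theorem 1(1) cannot be replaced by a power of $\log m$.

### 3.2 Proof Overview

Complete proofs are in the Additional Material below.

**Step 1: Few Rounds.** Consider the labels that belong to the hidden cluster of the current item. The algorithm cannot recognize them, so it forwards all labels of a source. Each level multiplies the number of these useful labels by $\Delta$. It also dilutes them with other labels, but by a factor that does not depend on $\Delta$. Since $\Delta^t>m$, the growth must stop by level $t$. This bounds the total number of rounds, however long the stream is.

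**Step 2: Rounding.** Each item now has many common labels, while lists are short and no label is widely held. A random sample of labels therefore hits almost every item, and each sampled label can serve as a small bin. A deterministic sample could be evaded by the adversary. Instead, we group labels into packets. Every item shares many labels with some packet, while every short list, including one not yet seen, does so with few packets.

**The Lower Bound.** Topics are points of the Boolean cube. By concentration of measure, some small ball contains a missing topic for every component, until one component holds half of the cube. Yet random halfspaces cover any $k$ points of a small ball almost as well as they cover a single point.

## 4 Sharper Guarantees

Random rounding gives a better dependence on the parameters.

**Theorem 3.** *Let $t\ge1$ and $\bar G=\min\{(100\rho td)^t,\,(100\rho t)^{2^t}\}$. On inputs with at most $n$ items of at most $d$ topics, a randomized polynomial-time algorithm has expected load*
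$$O\big(t\,\bar G\,m^{1/t}\log^2m\,\log n\big)\,\mathrm{OPT}_\rho .$$

For $\rho,d\le m$, taking $t$ near $\sqrt{\log m/\log(2\rho d\log m)}$ gives the ratio stated in the introduction. For unrestricted item sizes and polylogarithmic $\rho$, taking $t$ near $\frac12\log\log m$ gives $m^{O(1/\log\log m)}\log n$.

For graphs, a different method gives a ratio that Theorem 2 rules out for deterministic algorithms on general hypergraphs.

**Theorem 4.** *If every item has at most two topics, a deterministic algorithm, with no bound on running time, has load $O(\rho^9\log^6m)\,\mathrm{OPT}_\rho$.*

## 5 Related Work

The closest work is [1]. Later papers improved the speed, memory use and empirical quality of streaming hypergraph partitioners [2, 3]. Stanton [4] analyzed greedy vertex partitioning on planted random graphs. Edge partitioning is studied in [5], and grid hashing [6] places each vertex on $O(\sqrt k)$ components on any graph. Henzinger, Neumann and Schmid [7] learn disjoint hidden clusters in adversarial order, with migration allowed. Our clusters overlap and our assignments are final. Arora et al. [8] use a bound on the number of communities per vertex to recover dense communities offline.

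Offline, the problem is a case of submodular load balancing [9]. It is closely tied to Minimum $k$-Union, which has an $O(n^{1/4+\varepsilon})$ approximation that is tight under a dense-versus-random conjecture [10]. For instances with an optimal partition of overlap $m^{o(1)}$ and polynomially many items, Theorem 3 gives an $m^{o(1)}$ approximation. We do not know of such a bound even offline. Online scheduling with symmetric norms as machine costs has polylogarithmic ratios [11], but coverage costs are not symmetric. Hoppenworth et al. [12] prove an $\exp(\Omega(\sqrt{\log n}))$ lower bound for randomized online directed Steiner network on $n$ vertices, using polynomial codes. Theorem 2 concerns a different problem and deterministic algorithms only.

Several of our tools have known ancestors. Label propagation with sampled centers follows Cohen [13] and Baswana and Sen [14]. Trading a small power of $m$ against the number of propagation steps is familiar from small-set expansion [15]. The packets adapt the ball growing of Awerbuch and Peleg [16] to a notion of closeness that is not transitive. We also use the logarithmic method [17] and weighted majority [18]. Theorem 4 uses matrix multiplicative weights with projections [19, 20], and was suggested by the lower bound for two-query locally decodable codes [21].

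## 6 Conclusion

We showed that a good partition of subpolynomial overlap is enough for a subpolynomial competitive ratio in arbitrary order, and that deterministic algorithms lose a polynomial factor once the overlap is polynomial. We do not know whether randomized algorithms also lose a polynomial factor at large overlap. The constant $c(\varepsilon)$ in Theorem 1 is very large, and its true growth is open. It would also be useful to make Theorem 1(1) and Theorem 4 efficient, and to reduce the memory.

---

# Additional Material

**Outline.** Section A proves Theorems 1 and 3. Section B proves Theorem 2 and Corollary 1. Section C proves Theorem 4.

## A Complete Proof of the Upper Bounds

### A.1 Preliminaries

We may assume $\rho\le m$, since otherwise a single component meets all our upper bounds.

**Bins.** Our algorithms first assign items to *bins*, of which there may be any number. The size of a bin is the number of distinct topics in its items.

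**Lemma 1.** *Suppose items are assigned online to bins whose final sizes are at most $\Lambda$ and sum to at most $\Sigma$. Then they can be assigned online to $k$ components with load at most $4\Sigma/k+2\Lambda$.*

*Proof.* Whenever an item makes a bin outgrow its latest reservation, initially zero, make a new reservation for it. Its amount is the least power of two that is at least the bin's size. It is placed on the component with the least total reservation. Each item goes to the component of its bin's latest reservation.

The load of a component is at most its total reservation. The reservations of a bin sum to at most four times its final size. A component is no higher than average just before its last reservation, and that reservation is at most $2\Lambda$. ∎

**Blocks.** Suppose objects called *records* are created one at a time and numbered $1,2,\dots$. When there are $\tau$ records, the binary expansion of $\tau$ cuts $\{1,\dots,\tau\}$ into *blocks*. Their lengths are distinct powers of two, longest first. Blocks of equal length are disjoint and exist at disjoint times.

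While a block $I$ exists, fewer than $|I|$ records are younger than all records in $I$. So at most $2|I|$ records are ever in $I$ or younger during its lifetime. If at most $q$ records are created, the blocks that ever exist satisfy
$$\sum_I|I|\le q(1+\log q).\tag{1}$$

**Guessing the Load.** Each algorithm below takes a guess $B$ and may fail. We run it with $B=1,2,4,\dots$, starting afresh on the current item after each failure. If a run with $B\ge m$ fails, all remaining items go to one component.

Our load bounds for a run hold whether or not it fails. We will show that a run with $B\ge\mathrm{OPT}_\rho$ never fails, or fails with probability at most $1/m$ in the randomized case. Since no load exceeds $m$, such a failure adds at most 1 to the expected load. It therefore suffices to bound the load of one run with $B<2\,\mathrm{OPT}_\rho$ and multiply by $O(\log m)$.

### A.2 Step 1: Few Rounds

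Between rounds we have $|L_i(v)|\le G_i\Delta^i$. Hence the number of level-$i$ deliveries in one round is at most
$$s_iG_{i-1}\Delta^{i-1}=G_i\Delta^{i-1}/\gamma.\tag{2}$$

Let $\mathcal C$ be a family of clusters of size at most $B$, with each topic in at most $\rho$ of them. Define
$$\Phi=\sum_{C\in\mathcal C}\sum_{v\in C}\sum_{i=1}^t\min\Big\{2,\frac{|L_i(v)\cap C|}{\Delta^i}\Big\}.$$
Then $0\le\Phi\le2\rho tm$. Call a round *good for $\mathcal C$* if its deliveries raise $\Phi$ by at least $1/(4\Delta)$.

**Lemma 2.** *Suppose the current item lies in a cluster of $\mathcal C$. Under the exhaustive rule, the round is good. Under the sampling rule, it is good with probability at least $9/10$, conditioned on the past.*

*Proof.* Let $S\subseteq C\in\mathcal C$. Call $v\in S$ *$i$-rich* if $|L_i(v)\cap C|\ge\Delta^i$ at the start of the round. Every topic of $S$ is $0$-rich. None is $t$-rich, because $\Delta^t>m$.

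Suppose $U_i$ contains an $(i-1)$-rich topic $u$, as is the case for $i=1$. Fewer than $\Delta^{i-1}/2$ labels are common at level $i$. So at least $N_i$ labels of $L_{i-1}(u)\cap C$ are delivered at level $i$. Fix $N_i$ of these deliveries.

*Case 1: at least half go to topics that are not $i$-rich.* Such a topic starts with fewer than $\Delta^i$ labels of $C$, and the fixed deliveries add at most $N_i\le\Delta^i$. The truncation at 2 does not bind, so each of these deliveries raises $\Phi$ by at least $\Delta^{-i}$. The total gain is at least $N_i/(2\Delta^i)\ge1/(4\Delta)$, and the round is good.

*Case 2: more than half go to $i$-rich topics.* Then $i<t$. Under the exhaustive rule, $U_{i+1}$ contains an $i$-rich topic. Under the sampling rule, (2) shows that at least a $\gamma/(4G_i)$ fraction of the level-$i$ deliveries have an $i$-rich recipient. The $G_i$ samples all miss them with probability at most $e^{-\gamma/4}$.

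Case 2 cannot occur at level $t$. So the round is good unless the samples miss at some level, which has probability at most $te^{-\gamma/4}\le1/10$. ∎

**Lemma 3.** *If $g$ of the first $T$ rounds are good for $\mathcal C$, then $g\le8\rho t\Delta m+0.12\,T$.*

*Proof.* Only steps 4 and 5 lower $\Phi$. Emptying a level-$i$ list lowers it by at most $2\rho$. This requires more than $G_i\Delta^i$ deliveries to that list since it was last emptied. By (2), it happens at most $T/(\gamma\Delta)$ times per level.

Withdrawing a label at level $i$ lowers $\Phi$ by at most $\rho B/\Delta^i$, since the label lies in at most $\rho$ clusters of at most $B$ topics each. By (2), this happens at most $T\Delta^{i-1}/(\gamma B)$ times at level $i$.

The total loss is at most $3\rho tT/(\gamma\Delta)=0.03\,T/\Delta$. Hence $g/(4\Delta)-0.03\,T/\Delta\le2\rho tm$. ∎

**Lemma 4.** *Suppose the input has a $(B,\rho)$-cover. Algorithm 1 does not fail under the exhaustive rule, and fails with probability at most $1/m$ under the sampling rule. The samples can also be chosen deterministically, in exponential time, so that it does not fail.*

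*Proof.* Apply Lemmas 2 and 3 to the cover. Under the exhaustive rule $g=T$, so $T<10\rho t\Delta m<R$.

Under the sampling rule, if $R$ rounds occur, then Lemma 3 gives $g<R/2$. A union bound over the set of bad rounds shows that this has probability at most $2^R10^{-R/2}\le1/m$.

For the last claim, give weight 1 to every family of nonempty clusters of size at most $B$ with each topic in at most $\rho$ clusters. Such a family has at most $\rho m$ clusters. So the number of families is at most $(\rho m+1)^{\rho m}\le2^{3\rho m\log m}$. When an item arrives, discard the families that have no cluster containing it, and fail if none remain.

By Lemma 2 and averaging, some outcome of the samples makes the round good for at least $9/10$ of the remaining weight. Choose that outcome, and halve the weight of every family for which the round is good. The total weight is multiplied by at most $0.55$ in each round. The true cover is never discarded and has weight $2^{-g}$. Thus
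$$g\ge0.86\,T-3\rho m\log m.$$
With Lemma 3, this gives $T\le15\rho t\Delta m\log m<R$. ∎

**What the Rounding May Assume.** From now on, we regard a label as a new label at level $i$ after each withdrawal from that level. Put $Q=G\Delta m\lceil\log m\rceil$. In every run, at every level $i\ge1$, the following hold.

- **(P1)** Between rounds, each list has at most $2G\Delta N_i$ labels.
- **(P2)** Each label is delivered at most $G_iB+1\le2GB$ times.
- **(P3)** There are at most $QN_i$ deliveries in total.

Property (P1) follows from step 4. Property (P2) follows from step 5, since a label is delivered at most once per level in each round. Property (P3) follows from (2) and the limit of $R$ rounds.

### A.3 Step 2: Random Rounding

*Proof of Theorem 3.* Use the source rule with the smaller $G$, so that $G\le\bar G$. If $G\ge m$, a single component meets the bound. Otherwise $t\le\log m$ and Algorithm 1 runs in polynomial time.

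Mark each level-$i$ label independently with probability $\min\{1,(1+\ln n)/N_i\}$. The label exchange does not see the marks. An item passed on at level $i$ goes to the bin of a marked common label. If there is none, it gets a private bin.

An item needs a private bin with probability at most $1/n$, and it has at most $\mathrm{OPT}_\rho$ topics. Every topic in the bin of a label has received that label. By (P2), these bins have size at most $2GB$. By (P3), the expected total size of all bins is at most $tQ(1+\ln n)+\mathrm{OPT}_\rho$.

Apply Lemma 1, using $\Delta\le2m^{1/t}$ and $m/k\le\mathrm{OPT}_\rho$. One run has expected load $O(tGm^{1/t}\log m\log n)\,\mathrm{OPT}_\rho$. Guessing $B$ costs a further factor $O(\log m)$. ∎

### A.4 Step 3: Deterministic Rounding

We treat each level separately and write $N=N_i$. Fix an integer $h\ge1$, and put
$$r=3G\Delta,\qquad q=3Q=rm\lceil\log m\rceil,\qquad \eta_j=r^{-7^j},\qquad w=1/\eta_h.$$
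A *packet* is a set $P$ of at most $rN$ labels together with a threshold $\alpha\ge1/w$. A set $Y$ *meets* the packet if $|Y\cap P|\ge\alpha N$.

**Lemma 5.** *Let $X_1,X_2,\dots$ be at most $q$ sets of at most $rN$ labels each. For fixed $h$, one can compute in polynomial time a family of packets with the following properties.*

1. *If $|Z\cap X_a|\ge N/2$ for some $a$, then $Z$ meets some packet.*
2. *Every set $Y$ of at most $rN$ labels meets at most $K=6hr^2w^2q^{1/h}\ln(4qr)$ packets.*

*Proof.* Keep residual sets $E_a$, initially $X_a$. Call $a$ *open* if $|E_a|\ge N/4$. Work in phases until no index is open. At the start of a phase, all open indices are *active*.

While some index $a$ is active, let $P$ be the current set $E_a$, and put
$$H_j=\{b\text{ active}:|E_b\cap P|\ge\eta_jN\},\qquad j=0,\dots,h.$$
These sets are nested, $a\in H_0$, and $|H_h|\le q$. So some $j<h$ has $|H_{j+1}|\le q^{1/h}|H_j|$. Output $P$ with *scale* $j$ and threshold $\alpha=\eta_j/(4r)\ge1/w$. Remove the *piece* $E_b\cap P$ from $E_b$ for each $b\in H_j$. Then deactivate all of $H_{j+1}$. Each packet empties a residual set, so there are at most $q$ packets.

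For property 1, the pieces removed from $X_a$ are disjoint and have total size at most $rN$. In the end $|E_a|<N/4$, so the pieces contain more than $N/4$ elements of $Z$. In some piece, at least a $1/(4r)$ fraction of the elements therefore lie in $Z$. If its packet $P$ has scale $j$, the piece has at least $\eta_jN$ elements. Hence $|Z\cap P|\ge\eta_jN/(4r)$, as required.

For property 2, we first count phases. Let $\Psi$ be the total size of the open residual sets. In a phase, at least a $q^{-1/h}$ fraction of the open indices lose a piece of size at least $N/w$. So $\Psi$ falls by at least a $1/(rwq^{1/h})$ fraction. Initially $\Psi\le qrN$, and a phase starts only if $\Psi\ge N/4$. There are thus at most $2rwq^{1/h}\ln(4qr)$ phases.

Now fix a phase and a scale $j$. Two packets of this phase and scale share fewer than $\eta_{j+1}N$ labels, because the index of the later one was not deactivated by the earlier one. Suppose $Y$ meets $p=\lceil2r/\alpha\rceil\le3r/\alpha$ of them. Inclusion–exclusion gives
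$$|Y|\ge p\alpha N-\tfrac12p^2\eta_{j+1}N\ge2rN-72r^4\eta_j^5N>rN,$$
where we used $\eta_j\le1/r$ and $r\ge9$. This is impossible. So $Y$ meets fewer than $3rw$ packets of each phase and scale, which proves property 2. ∎

Property 2 holds for all short sets $Y$, including lists that appear after the packets are built. This is what allows us to use the packets online.

**Records.** Each topic has a current record $x$, which stores a *snapshot* $X(x)$ of its list at the time the record was created. Initially there is one record per topic. At the end of a round, a topic gets a new record if it has received more than $N/2$ deliveries since its current record was created. By (P3), there are at most $m+2Q\le q$ records.

Let $Y(x)$ be the union of the topic's lists, taken between rounds, while $x$ is current. Then $|Y(x)\setminus X(x)|\le N/2$. By (P1), $|Y(x)|\le rN$.

**Placement.** When a block of records first appears, apply Lemma 5 to its snapshots. Each resulting packet has its own bin.

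Suppose an item $S$ is passed on with a set $Z$ of at least $N$ common labels. Let $x$ be the oldest current record of a topic of $S$, and let $I$ be its block. Since $Z\subseteq Y(x)$, we have $|Z\cap X(x)|\ge N/2$. So $Z$ meets a packet $P$ of $I$, and we put $S$ in the bin of that packet.

**Lemma 6.** *At each level, every bin has size at most $2GBrw$, and the bin sizes sum to at most $2q(1+\log q)K$.*

*Proof.* Every topic placed in the bin of $P$ has received at least $N/w$ labels of $P$. By (P2), the labels of $P$ are delivered at most $2GB\cdot rN$ times in total. This gives the first bound.

When a topic is placed in a bin of block $I$, its current record $y$ is in $I$ or younger. Moreover $Y(y)\supseteq Z$, so $Y(y)$ meets the packet. There are at most $2|I|$ such records, and each meets at most $K$ packets of $I$. Summing with (1) gives the second bound. ∎

### A.5 Final Argument

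*Proof of Theorem 1.* We have $G\le r$, $r^7\le w$, $\ln(4qr)=O(r\log m)$ and $q^{1/h}=O(rm^{1/h}\log m)$. Sum Lemma 6 over the $t$ levels and apply Lemma 1. One run has load
$$O\big(th\,w^3m^{1/h}\log^4m\big)\,\mathrm{OPT}_\rho .$$
Choose $h=\lceil3/\varepsilon\rceil$ and $t=3h\cdot7^h$. Since $r\le6Gm^{1/t}$,
$$w^3=r^{3\cdot7^h}\le(6G)^{3\cdot7^h}m^{1/h}.$$
After guessing $B$, the load is $O_\varepsilon\big(G^{3\cdot7^h}m^{2\varepsilon/3}\log^5m\big)\,\mathrm{OPT}_\rho$.

The sampling rule has $G\le(100\rho t)^{2^t}$. Its deterministic and random versions in Lemma 4 give parts 1 and 2. The exhaustive rule has $G=(100\rho td)^t$ and gives part 3. For fixed $\varepsilon$, every step other than the deterministic choice of samples takes polynomial time. ∎

## B Complete Proof of the Lower Bound

Let $M=\{-1,1\}^\nu$ with Hamming distance, and put $b=\sqrt{2\nu\ln(2k)}$.

**Step 1: Forcing a Large Load.** Suppose every component holds at most $m/2$ topics. Let $f_j(a)$ be the distance from $a\in M$ to the nearest topic missing from component $j$. Changing one coordinate of $a$ changes $f_j$ by at most 1. For uniform $a$, McDiarmid's inequality [22] bounds the probability of a deviation of $s$ from the mean, in each direction, by $e^{-2s^2/\nu}$.

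Since $f_j=0$ with probability at least $1/2$, its mean is at most $\sqrt{\nu\ln2/2}\le b/2$. Hence
$$\Pr[f_j>b]\le e^{-b^2/(2\nu)}=1/(2k).$$
So some $a$ has $f_j(a)\le b$ for every $j$. Present the item consisting of one missing topic for each component, all within distance $b$ of $a$. Wherever it is placed, the load of that component grows.

After at most $km/2+1$ items, some load exceeds $m/2$. Finish by presenting every topic as a singleton. The algorithm is deterministic, so this defines a fixed input of at most $2km$ items. Each item has at most $k$ topics and lies in a ball of radius $b$.

**Step 2: A Cover of Small Overlap.** Let $y$ be the least integer with $y\ge\sqrt{2\nu\ln k}$ and $y\equiv\nu\pmod2$. Put $\beta=y/\nu$. From $k\ge3$ and $\nu\ge100\ln k$ we obtain
$$\beta\le2\xi^2\le\tfrac15,\qquad \ln(2k)\le2\ln k\le\beta y\le2\ln k+4\beta\le3\ln k,\qquad b\le\tfrac32y.$$
For $x\in M$, define the cluster
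$$C_x=\{v\in M:\langle v,x\rangle\ge y(1-5\sqrt\beta)\}.$$
All these clusters have the same density $\sigma$. We claim that
$$\sigma\le k^{-1+10\sqrt\beta}.\tag{3}$$
This is trivial if $10\sqrt\beta\ge1$. Otherwise, Hoeffding's inequality gives $\sigma\le\exp(-\tfrac12\beta y(1-5\sqrt\beta)^2)$, which implies (3).

Fix an item $S$ within distance $b$ of a point $a$, and choose $x$ uniformly. The standard entropy bound on binomial coefficients gives
$$\Pr[\langle a,x\rangle=y]\ge\frac{1}{\nu+1}\exp\Big(-\nu\sum_{j\ge1}\frac{\beta^{2j}}{2j(2j-1)}\Big)\ge\frac{k^{-1-\sqrt\beta}}{e(\nu+1)}.$$
The last step holds because the sum is at most $\beta^2/2+\beta^4/3$, so that $\nu$ times the sum is at most $\ln k+2\beta+\beta^2\ln k$.

Condition on $\langle a,x\rangle=y$. The signs $a_jx_j$ are then in uniformly random order and have mean $\beta$. If $v\in S$ differs from $a$ on the coordinate set $J$, then $|J|\le b$ and
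$$\langle v,x\rangle=y-2\sum_{j\in J}a_jx_j.$$
Put $s=\sqrt{2b\ln(2k)}\le y\sqrt{3\beta}$. By Hoeffding's inequality for sampling without replacement [23], the sum exceeds $\beta b+s$ with probability at most $e^{-s^2/(2b)}=1/(2k)$. Also $2\beta b+2s\le5y\sqrt\beta$. A union bound over the topics of $S$ now yields, without the conditioning,
$$\Pr[S\subseteq C_x]\ge p:=\frac{k^{-1-\sqrt\beta}}{6(\nu+1)}.$$

Draw $\ell=\lceil\ln(8km)/p\rceil=O(\nu^2k^{1+\sqrt\beta})$ independent clusters. With probability at least $3/4$, every item is contained in one of them.

The number of these clusters containing a given topic is binomial with mean $\ell\sigma$. By the Chernoff bound, it reaches $\rho'=6\ell\sigma+\nu+2$ with probability at most $2^{-\rho'}\le1/(4m)$. So, with probability at least $1/2$, the clusters form a $(\sigma m,\lfloor\rho'\rfloor)$-cover.

By (3), $\rho'=O(\nu^2k^{11\sqrt\beta})$, and $11\sqrt\beta\le16\xi$. For a suitable $c_0$, Proposition 1 gives $\mathrm{OPT}_\rho\le\sigma m+\rho'm/k\le\rho m/k$. This proves Theorem 2. ∎

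*Proof of Corollary 1.* If $\rho=m^{o(1)}$, Theorem 1(1) bounds the ratio by $m^{2\varepsilon}$ for every fixed $\varepsilon$ and all large $m$.

Otherwise, there is a $\delta\in(0,1)$ with $\rho(m)\ge m^\delta$ for infinitely many $m$. For such $m$, put $\xi_0=\delta/17$, $\nu=\lfloor\log m\rfloor$ and $k=\lfloor\exp(\xi_0^4\nu)\rfloor$. Then $k=m^{\Omega(1)}$, $k\le m$ and $\xi\le\xi_0$. Apply Theorem 2 to $2^\nu$ of the topics. Present the other topics as singletons, which adds at most $\lceil2^\nu/k\rceil$ to the optimum. For large $m$, the overlap in Theorem 2 is at most $m^\delta$, and the ratio is at least $k^{1-16\xi_0-o(1)}=m^{\Omega(1)}$. ∎

## C Items with Two Topics

**Preliminaries.** Consider families $\mathcal A$ of nonempty sets of at most $B$ topics, with repetitions allowed, in which each topic lies in exactly $\rho$ sets. For each such family, put
$$U_{\mathcal A}=\frac1\rho\sum_{C\in\mathcal A}\mathbf 1_C\mathbf 1_C^{\top}.$$
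Let $\mathcal K$ be the convex hull of these matrices. Its members are positive semidefinite with unit diagonal, and it contains the identity. A $(B,\rho)$-cover, padded with singletons, gives a matrix $U^*\in\mathcal K$.

We use the following regret bound [19, 20], and recall its proof. Here $\|\cdot\|$ is the spectral norm and $\langle\cdot,\cdot\rangle$ is the trace inner product.

**Lemma 7.** *Fix $\eta>0$. A deterministic learner can choose $W_j\in\mathcal K$, knowing only $A_1,\dots,A_{j-1}$, so that for all symmetric matrices $A_j$ with $\eta\|A_j\|\le1$ and all $U\in\mathcal K$,*
$$\sum_j\langle U-W_j,A_j\rangle\le\eta\sum_j\langle W_j,A_j^2\rangle+\frac{m\ln m}{\eta}.$$

*Proof.* Let $\mathsf D(U\|W)=\operatorname{tr}(U\ln U-U\ln W-U+W)$. Let $W_1$ be the identity, and let $W_{j+1}$ minimize $\mathsf D(\,\cdot\,\|\exp(\ln W_j+\eta A_j))$ over $\mathcal K$. The minimizer is positive definite, since $\mathcal K$ contains the identity. The Pythagorean inequality for Bregman projections, the Golden–Thompson inequality, and $e^x\le1+x+x^2$ for $|x|\le1$ give
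$$\mathsf D(U\|W_{j+1})\le\mathsf D(U\|W_j)-\eta\langle U-W_j,A_j\rangle+\eta^2\langle W_j,A_j^2\rangle.$$
Sum over $j$, and use $\mathsf D\ge0$ and $\mathsf D(U\|W_1)\le m\ln m$. ∎

Set
$$J=1+2\lceil\log m\rceil,\quad D=8\rho J,\quad \theta=\frac1{4\rho^2},\quad \eta=\frac1{16\rho^3D^2},\quad n_0=\Big\lceil\frac{2\ln m}\theta\Big\rceil.$$
For every $W\in\mathcal K$, there are $n_0$ families such that each pair with $W_{uv}\ge\theta$ lies together in a set of one of them. To see this, draw families independently from a distribution with mean matrix $W$. Each such pair is missed by all of them with probability at most $m^{-2}$.

**The Algorithm.** Each topic starts with one record, and each record has a counter. We keep one learner for each block length. When a block $I$ appears, its learner supplies a matrix $W$, and we choose $n_0$ families as above. The nonempty restrictions of their sets to the topics of the records in $I$ are the *bases* of $I$. Each of these topics lies in exactly $\rho n_0$ bases of $I$.

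A base may acquire *guests*, which we collect in consecutive batches of at most $B$. The base together with one batch is the *stock* of a bin, and the first batch starts out empty. An item contained in an existing stock goes to that bin. This covers all singletons.

Any other item $\{u,v\}$ is a *miss*. Let $v$ have the older current record, and let $I$ be the block of that record. We call $v$ a *child* of $u$ in $I$. Add $u$ as a guest to every base of $I$ containing $v$, and put the item in one of the corresponding bins. Increase the counter of the record of $v$. If it reaches $D$, give $v$ a new record.

For each $u$, divide its children in $I$ into *groups* of $2\rho$, leaving fewer than $2\rho$ over. Let $A_I$ be the sum of the adjacency matrices of the cliques on all groups of $I$. When $I$ ceases to exist, pass $A_I$ to its learner. The run fails if the number $\mu$ of misses exceeds
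$$\mu_0=128\rho^4JD^2m\ln m+8\rho Jm.$$

**Lemma 8.** *If the input has a $(B,\rho)$-cover, the run does not fail.*

*Proof.* No pair is missed twice. So the number of records satisfies $q\le m+\mu/D\le m^2$, and there are at most $J$ block lengths.

The children of $u$ in $I$ are distinct, and no two share a base of $I$. Indeed, after the first of two such children, $u$ would be a guest of that base and the second would not cause a miss. Hence $W_{vv'}<\theta$ for distinct children $v,v'$. If $I$ has $g_I$ groups, then $\langle W,A_I\rangle\le4\rho^2\theta g_I=g_I$.

On the other hand, each child of $u$ lies in one of the $\rho$ hidden clusters containing $u$. Among the $2\rho$ members of a group, at least $\rho$ unordered pairs therefore share a cluster. So $\langle U^*,A_I\rangle\ge2g_I$.

A topic is a child at most $D$ times in $I$, so $\|A_I\|\le2\rho D$. The matrix $A_I$ is supported on at most $2\rho g_I$ topics, and $W$ has unit diagonal. Hence $\langle W,A_I^2\rangle\le8\rho^3D^2g_I$. Applied to the blocks of one length, Lemma 7 gives
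$$\sum_Ig_I\le\frac12\sum_Ig_I+\frac{m\ln m}\eta,\qquad\text{so}\qquad\sum_Ig_I\le32\rho^3D^2m\ln m.$$

At most $2|I|$ topics have children in $I$, since their records are in $I$ or younger. By (1), the leftover children number at most $4\rho qJ\le4\rho Jm+\mu/2$. Therefore
$$\mu\le2\rho J\cdot32\rho^3D^2m\ln m+4\rho Jm+\mu/2,$$
which gives $\mu\le\mu_0$. ∎

**Final Argument.** In any run there are $O(\mu_0)$ misses, where $\mu_0=O(\rho^6m\log^4m)$, and $qJ=O(\mu_0)$. By (1), the base sizes sum to at most $\rho n_0qJ$. Each miss adds $\rho n_0$ guests. Every further copy of a base has size at most $B$ and is paid for by $B$ guests.

Thus each bin has size at most $2B$, and the sizes sum to $O(\rho n_0\mu_0)=O(\rho^9m\log^5m)$. Lemma 1 and the guessing of $B$ give load $O(\rho^9\log^6m)\,\mathrm{OPT}_\rho$. This proves Theorem 4. ∎
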